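# Visual-Inertial Self-Calibration under an Unknown Rational Drift Law: Generic Identifiability up to Five Hidden Causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visual-inertial navigation systems (VINS) are calibrated online because their calibration drifts, yet observability analyses of full self-calibration hold it fixed. In this paper, we let all 37 inertial, extrinsic and time-offset parameters vary as an unknown rational function of $k$ unmeasured signals, called hidden causes, and any number of logged signals. The size and speed of the drift are unrestricted. We assume smooth, noise-free, continuous-time data, with vision supplying the camera trajectory up to a similarity.

For $k\le5$, generic motion and causes, and a law satisfying three generic first-order conditions, we prove that the data determine the calibration history. They also determine the metric trajectory up to global yaw and translation. Uniqueness is global, holds on arbitrarily short windows, and is among all rational laws with at most $k$ hidden causes. The same conclusion holds for generic affine drift of the IMU parameters in a rigid rig. The bound five is sharp: for $k\ge6$ no motion gives uniqueness. As a consequence, consider a camera carried by an encoderless serial mechanism of unknown geometry, away from singular configurations. Under generic motion, this system is identifiable exactly when the mechanism has at most five degrees of freedom and cannot translate freely in all three directions.

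## 1 Introduction

A VINS fuses an inertial measurement unit (IMU) with a camera, and its accuracy depends on the calibration of both. Yang et al. (2022) studied the joint online estimation of the intrinsic, spatial and temporal parameters. Their linearized analysis indicates that rich motion leaves only global yaw and translation unobservable, and it identifies motions that lose further directions.

One of their reasons for working online is that calibration changes with temperature, humidity, wear and non-rigid mounting. Their analysis, however, gives the calibration zero dynamics. It shows how an unknown constant can be learned, which offline calibration also achieves. At the other extreme, Hernandez et al. (2015) showed that VINS is unobservable when the six IMU biases are unknown functions of time. This leaves a basic question about online calibration: *how much drift can be told apart from motion?*

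We measure drift by the number of independent signals that cause it. One temperature may move thirty IMU parameters, and two unmeasured joint angles may move all six extrinsic parameters. We assume that neither these signals nor the way they act is known. Within the smooth, pose-level model of Sections 4 and 5, our contributions are:

- We prove global identifiability under fully exciting signals for every *regular* rational drift law with at most five hidden causes (Theorem 2). Regularity is a generic first-order condition. Full excitation holds almost surely after an arbitrarily small random perturbation.
- We prove the same for a rigid rig whose IMU parameters follow a generic affine law with at most five hidden causes (Theorem 3).
- We show that six causes defeat every motion. For analytic signals and non-redundant causes, the linearized system is unobservable on short windows even if the law is known (Theorem 4).
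- We give a necessary and sufficient condition for identifiability with a nonsingular encoderless mechanism, under full excitation (Corollary 5).

Sections 2 and 3 cover earlier work and algebraic tools. Sections 4 and 5 give the models, and Sections 6 and 7 the positive and negative results. Section 8 treats noisy samples, and Sections 9 and 10 discuss consequences and limits. The longer proofs are in the appendices.

## 2 Related Works

### 2.1 Constant Calibration

Mirzaei and Roumeliotis (2008) and Kelly and Sukhatme (2011) analyzed the IMU-camera transformation. Li and Mourikis (2014) analyzed the time offset, and Kelly (2026) described motions that hide a constant delay. Yang et al. (2022) and Huai et al. (2022) treated the full parameter set. We use the inertial model of Yang et al., and allow every parameter in it to vary.

### 2.2 Time-Varying Calibration

Ling et al. (2018) estimate a varying time offset. Choi et al. (2018), Rebello et al. (2021) and Dong (2026) estimate joint angles between a camera and an IMU for a prescribed type of kinematic chain. The last two also discuss degeneracies. To our knowledge, no earlier work proves global uniqueness when the drift model itself is unknown.

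### 2.3 Observability with Unknown Inputs

Two works are closest to ours. Hernandez et al. (2015) treat the bias rates as unknown inputs, show that uniqueness fails, and bound the ambiguity for slow drift. Part (a) of our Theorem 4 is essentially their observation. Martinelli (2017) gives a test of local observability for a known system with unknown inputs. He applies it to a camera with one accelerometer axis, where the five missing inertial channels are the unknown inputs. In our setting the action of the unknown inputs must also be inferred, and the conclusion is global.

The use of transcendence degree follows the differential-algebraic approach of Diop and Fliess (1991) and Ljung and Glad (1994). Lemma 1 uses polynomial perturbations in the manner of Hunt et al. (1992). The last step of Theorem 3 is an instance of reflexivity of matrix spaces (Larson 1988).

## 3 Algebraic Preliminaries

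We write $[a]b=a\times b$. A *twist* $\zeta=(\varphi,\alpha)$ acts on a pose $E=(Q,p)$ by
$$\zeta E=([\varphi]Q,\ \varphi\times p+\alpha).$$

All fields have characteristic zero. Given a base field $\mathbb K$ inside a larger field, $\operatorname{acl}(S)$ is the set of elements algebraic over $\mathbb K(S)$, and $\operatorname{trdeg}S$ is the transcendence degree of $\mathbb K(S)$ over $\mathbb K$. Elements of a differential field are *differentially independent* if all their derivatives are algebraically independent. A rotation counts as three coordinates. We use three standard facts.

**(F1)** A derivation can be prescribed freely on a transcendence basis and extends uniquely to algebraic extensions. A finitely generated extension is algebraic exactly when it has no nonzero derivation over the base (Lang 2002, Chapter VIII).

**(F2)** Let $\mathbb K$ be algebraically closed in $L$. Then $L$ is linearly disjoint over $\mathbb K$ from every extension that is algebraically independent of $L$, and $L\otimes_{\mathbb K}L$ is a domain (Lang 2002, Chapter VIII).

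**(F3)** When a linear algebraic group acts on a variety, the Lie algebra elements tangent to a subvariety form the Lie algebra of its stabilizer. The Lie algebra of a linear algebraic group contains the nilpotent part of each of its elements (Borel 1991).

## 4 Sensing Models

### 4.1 IMU Model

All signals are $C^\infty$ on a compact interval $\mathcal I$ of IMU time. The IMU has pose $X=(R,x)$ and navigation state $\xi=(R,x,v)$. Its angular velocity and specific force $z=(\omega,f)$ satisfy
$$\dot R=R[\omega],\qquad \dot x=v,\qquad \dot v=Rf-g, \tag{1}$$
where $g\ne0$ is known. The IMU reports
$$y=Wz+b,\qquad W=\begin{bmatrix}A&T\\0&B\end{bmatrix},\qquad b=\begin{bmatrix}b_g\\ b_a\end{bmatrix}. \tag{2}$$
Here $A$ is upper triangular with positive diagonal, $B$ is invertible, and $T$ is the gravity sensitivity. This is the model *imu22* of Yang et al. (2022), with the accelerometer rotation absorbed into $B$. The triangular form of $A$ fixes the IMU axes.

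### 4.2 Camera Model

The camera has pose $E=(Q,p)$ in the IMU frame and time offset $d$. Its global pose and its timestamp are
$$G(t)=X(t)E(t),\qquad s(t)=t-d(t),\qquad \dot s>0. \tag{3}$$

We take the visual measurement to be $G$ as a function of $s$, on an open interval $\mathcal J\subset s(\mathcal I)$, up to one unknown orientation-preserving similarity. Structure from motion provides this for a known lens and enough landmarks in general position (Hartley and Zisserman 2004). Lens parameters and readout time are thus left to the visual front end. We put $\mathcal I_0=s^{-1}(\mathcal J)$.

## 5 System Models

### 5.1 Drift Laws

The calibration $\theta=(W,b,E,d)$ has $24+6+6+1=37$ degrees of freedom. We model its history as
$$\theta(t)=\Theta\big(u(t),e(t)\big). \tag{4}$$
The *hidden causes* $u(t)\in\mathbb R^k$ are unknown. The *logged signals* $e(t)$ are known. They include $t$ itself and may include thermometer or encoder readings.

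The *law* $\Theta$ is an unknown rational map with real coefficients and of any degree. Its values have $Q\in SO(3)$ and the zero pattern of (2), and its denominators do not vanish along the signals. Polynomial thermal models have this form. So do serial mechanisms, with revolute joints written in half-angle tangents.

A *run* is a triple $(X,u,\Theta)$. A *competitor* is a run with the same logged signals, the same $y$ on $\mathcal I$, and the same visual measurement on $\mathcal J$. Its quantities carry a bar.

**Definition 1.** A run with $k$ hidden causes is *identifiable* if every competitor with at most $k$ hidden causes has, on $\mathcal I_0$, the same $\theta(t)$ and the same $X(t)$ up to one rotation about $g$ and one translation.

An identifiable run is therefore the only explanation of its data with the fewest causes. No regularity or excitation is required of competitors. The causes themselves can always be reparameterized, so we ask only for $\theta$.

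### 5.2 Full Excitation

For distinct interior times $t_0,t_1$, let $\mathbb Q_e$ be the field generated over $\mathbb Q$ by the values and all derivatives of $e$ at these times.

**Definition 2.** A run is *fully exciting* if, for each such pair, the derivatives of $(X,u)$ of orders $0,\dots,n$ at $t_0$ and $t_1$ have transcendence degree
$$2(6+k)(n+1)-O(1)$$
over $\mathbb Q_e$ as $n\to\infty$.

In words, these derivatives obey only finitely many independent algebraic relations.

**Lemma 1.** *Take any run and any smooth logged signals. Let $c_0,c_1,\dots$ be independent and uniform on $[-1,1]^{6+k}$, and put $(r_1,r_2,r_3)=\varepsilon\sum_jc_jt^j/j!$. For all small $\varepsilon>0$, the run with signals $(R\exp[r_1],\,x+r_2,\,u+r_3)$ is almost surely fully exciting.*

*Proof.* See Appendix A. ∎

This is the sense in which we speak of generic motion and causes.

## 6 Observability Analysis

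### 6.1 Drift That Moves the Mount or the Clock

At a point $(u,e)$, a variation $\delta u$ produces $\delta\theta=\partial_u\Theta\,\delta u$. Its twist $\zeta$ is defined by $\delta E=\zeta E$. Consider three conditions.

- **(R1)** If $\delta E=0$ and $\delta d=0$, then $\delta u=0$.
- **(R2)** For some $\alpha\in\mathbb R^3$, no variation with $\delta d=0$ has twist $(0,\alpha)$.
- **(R3)** For some $\varphi\in\mathbb R^3$, no variation with $\delta d=0$ and $\delta(BQ)=0$ has twist $(\varphi,0)$.

The first says that every combination of causes moves the mount or the clock. The second says that the camera cannot slide freely in all directions. The third says that the camera and accelerometer cannot swivel freely together about the IMU origin.

**Definition 3.** A law is *regular* if, for each $t\in\mathcal I$, conditions (R1)–(R3) hold at $(u^*,e(t))$ for some $u^*$.

For $k\le5$, the conditions hold for a generic Jacobian $\partial_u\Theta$. Indeed, a generic $6\times k$ matrix of twists has rank $k$, and its range misses any given nonzero translation and any given nonzero rotation.

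**Theorem 2.** *Every fully exciting run with a regular law and $k\le5$ hidden causes is identifiable.*

*Proof.* See Appendices B and C. ∎

The IMU parameters may depend on the same causes through arbitrary rational functions. The number of logged signals is unrestricted.

The proof first compares clocks. The data consist of twelve scalar signals, while a competitor has at most eleven free ones. A wrong clock would pair IMU and camera data from different instants, where all twelve are independent.

It then studies the relative pose between the true and competing IMUs. If the competitor's causes all move its mount, this pose can vary only along symmetries of the true set of mount poses. The dynamics (1) exclude such variation. A count of transcendence degrees reduces every competitor to this case.

### 6.2 Drift Confined to the IMU

A rigid rig with drifting IMU parameters violates (R1) and needs a separate argument. Let $E$ and $d$ be constant, let $\hat z=(z,1)$, and suppose that
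$$\begin{bmatrix}W&b\end{bmatrix}=M_0+\sum_{i=1}^ku_iV_i,\qquad V(\hat z)=\begin{bmatrix}V_1\hat z&\cdots&V_k\hat z\end{bmatrix}. \tag{5}$$
The matrices $M_0,V_i$ are constant, unknown and have the zero pattern of (2). Every input compatible with a reading $y$ lies in
$$\mathcal Z(y)=\Big\{z\in\mathbb C^6:\ \operatorname{rank}\begin{bmatrix}y-M_0\hat z&V(\hat z)\end{bmatrix}\le k\Big\}.$$
We use two conditions.

- **(A1)** The $k\times k$ minors of $V$, as forms in seven variables, have greatest common divisor $1$.
- **(A2)** For some $(u^*,z^*)$ with reading $y^*$, the set $\mathcal Z(y^*)$ contains no complex line through $z^*$.

**Theorem 3.** *Let $1\le k\le5$. Conditions (A1) and (A2) hold on a nonempty Zariski-open set of coefficients in (5). When they hold, every fully exciting run is identifiable.*

*Proof.* See Appendices B and D. ∎

Competitors may still have nonlinear laws, moving mounts and drifting clocks. The rigidity of the rig is thus recovered from the data.

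## 7 Degenerate Drift Identification

### 7.1 Six Hidden Causes

**Theorem 4.** *Let $k\ge6$.*

*(a) No run with $k$ hidden causes is identifiable.*

*(b) Suppose the law is known, the signals are analytic, and $\partial_u\Theta$ has rank $k$ along the run. Then all but finitely many times in $\mathcal I_0$ have a neighborhood on which the linearized system has an unobservable variation that changes $\theta$ or the metric scale.*

*Proof.* (a) Let $\bar s$ be the increasing affine map from $\mathcal I$ onto $s(\mathcal I)$. For any similarity $S$, set
$$\bar X(t)=S\cdot G\big(s^{-1}(\bar s(t))\big),\qquad \bar E=\mathrm{id},\qquad \bar W=I_6,\qquad \bar b=y-\bar z.$$
Since $t$ is logged, this competitor has only the six hidden causes $\bar b$. Its scale and tilt are arbitrary.

(b) Multiply the camera positions by a constant $\lambda$, replace $u$ by a nearby signal, and define $X$ through (3). The visual measurement is unchanged. The first variation of the IMU reading is
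$$\delta y=\mathcal P\,\delta u+\delta\lambda\,\mu(t),$$
where $\mu$ is analytic and $\mathcal P$ is a $6\times k$ matrix of linear differential operators with analytic coefficients.

Differential operators with meromorphic coefficients admit Euclidean division. Invertible row operations therefore bring $\mathcal P$ to echelon form. Work away from the finitely many poles that occur and the zeros of the pivots' leading coefficients.

If some column has no pivot, set its unknown to $1$, and set $\delta\lambda$ and the other free unknowns to $0$. Otherwise $k=6$ and every row has a pivot, and we set $\delta\lambda=1$. In either case, back substitution solves $\delta y=0$ through scalar linear differential equations. The solution has $\delta\lambda\ne0$ or $\delta u\ne0$, and the latter implies $\delta\theta\ne0$. ∎

### 7.2 Encoderless Mechanisms

**Corollary 5.** *Suppose that $(W,b)$ depends only on $e$, that $(E,d)$ depends only on $u$, and that (R1) holds along a fully exciting run. The run is identifiable if and only if $k\le5$ and (R1) and (R2) hold together at some point.*

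*Proof.* Here $\delta(BQ)=B[\varphi]Q$, so (R3) is automatic. Theorem 2 gives sufficiency, and Theorem 4 excludes $k\ge6$.

Suppose that (R2) fails wherever (R1) holds. On that open set, each $\alpha$ determines a unique vector field $Y_\alpha(u)$ with twist $(0,\alpha)$ and $\delta d=0$. This field is smooth in $u$ and linear in $\alpha$.

Fix a small $x_0\ne0$. Obtain $\bar u(t)$ by following $Y_\alpha$ from $u(t)$ for unit time, with $\alpha=-R(t)^\top x_0$. Compactness of $\mathcal I$ makes this possible. Then $\bar Q=Q$, $\bar d=d$ and $\bar p=p-R^\top x_0$. The trajectory $(R,x+x_0)$ now gives the same data with a different calibration. ∎

Table 1 collects some cases. For its last row, a small change in $A_{11}$ is absorbed by adding a multiple of $\omega_1$ to the first bias. Thus the bound on $k$ alone does not suffice.

**Table 1.** Identifiability under full excitation.

| Drift | $k$ | Identifiable |
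|---|---|---|
| Regular law acting on all 37 parameters | $\le5$ | yes |
| Generic affine law acting on the IMU of a rigid rig | $\le5$ | yes |
| Nonsingular three-axis gimbal and a free time offset | 4 | yes |
| Any law | $\ge6$ | no |
| Three orthogonal slides | 3 | no |
| First gyroscope bias drifting freely | 1 | no |

## 8 State Estimator

Let $\mathcal C$ be a family of candidates, each consisting of a run with at most $k$ causes whose timestamps cover $\mathcal J$, together with a similarity. Assume that $\mathcal C$ contains the truth and that its laws have bounded degree. Assume also that $\mathcal C$ is compact under convergence of coefficients and similarities and $C^\infty$ convergence of signals.

Sample $y$ on $\mathcal I$, and the entries of the visual pose on $\mathcal J$, at $N$ equally spaced points each. Add independent errors with mean zero and bounded variance.

**Proposition 6.** *If the true run is identifiable, the least-squares estimate over $\mathcal C$ is consistent. As $N\to\infty$, its calibration converges to $\theta$, and its trajectory converges to $X$ up to yaw and translation, uniformly on $\mathcal I_0$ and in probability.*

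*Proof.* Subtract the mean squared error of the truth from that of a candidate. The difference is a Riemann sum of the squared prediction error plus a term linear in the noise.

The predictions form a compact set of continuous functions, so the Riemann sums converge uniformly over $\mathcal C$. Chebyshev's inequality controls the noise term on a finite net, and Cauchy–Schwarz extends this control to $\mathcal C$. The limiting cost is continuous and vanishes only at candidates that reproduce the data. Compactness and identifiability give the result. ∎

## 9 Discussion: Which Drifts Can Be Calibrated Online?

The results suggest three modeling guidelines.

- **Count causes.** Many parameters may drift quickly if few signals drive them. Six free biases already remove all redundancy between the sensors.
- **Log what can be measured.** Logged signals do not count toward the limit of five, even when their effect is unknown.
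- **Use the fewest causes that fit.** Surplus causes can absorb errors of scale and tilt.

Full excitation requires the hidden causes to vary independently of the motion. It excludes, for example, a mount whose deflection is an algebraic function of the acceleration. Our results concern uniqueness and consistency. They give no convergence rate or efficient algorithm, and we report no experiments.

## 10 Conclusions and Future Work

Given camera poses up to a similarity and fully exciting smooth signals, a VINS determines a calibration that drifts under an unknown regular rational law with at most five hidden causes. The same holds for generic affine drift within the IMU of a rigid rig. With six causes, uniqueness always fails.

We have not treated mixed laws in which some hidden causes move the mount while others affect only the IMU. These laws, causes with internal dynamics, and quantitative noise bounds are natural next problems.

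## Appendix A: Proof of Lemma 1

For small $\varepsilon$, the perturbed signals define a run and $|r_1|<\pi$. Fix $n$. Pairs of $n$-jets of $(X,u)$, that is, lists of derivatives up to order $n$ at two times, form a smooth variety over $\mathbb Q$ of dimension $2(6+k)(n+1)$.

Suppose that at some $(t_0,t_1)$ the transcendence degree over $\mathbb Q_e$ falls short of this dimension by at least three. A point is a smooth point of its own locus in characteristic zero. Hence three polynomials over $\mathbb Q_e$ vanish at the pair of jets and have independent differentials along the jet variety. After clearing denominators, their coefficients are integer polynomials in finitely many derivatives of $e$ at $t_0,t_1$. There are countably many such triples.

Fix one triple, and fix $c_j$ for $j>2n+1$. By Hermite interpolation, the map from $(c_0,\dots,c_{2n+1})$ to the pair of jets is a submersion when $t_0\ne t_1$. The points $(t_0,t_1,c_0,\dots,c_{2n+1})$ where the triple vanishes with independent differentials therefore form a submanifold of codimension three. Its projection along the two time coordinates has measure zero.

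Fubini's theorem and a countable union show that, almost surely, the shortfall is at most two for all $n$ and all pairs of times. ∎

## Appendix B: Common Reductions

Fix a fully exciting run with $k\le5$ and a competitor with at most $k$ causes.

### B.1 The Clocks Agree

**Lemma 7.** *We have $\bar s^{-1}(\mathcal J)=\mathcal I_0$, and $\bar d=d$ there.*

*Proof.* Suppose $\bar s(t_0)=s(t_1)\in\mathcal J$ with $t_0\ne t_1$. Let $F$ be generated over $\mathbb Q_e$ by $g$, the coefficients of both laws, and the similarity relating the two camera trajectories. These are finitely many numbers.

Let $\Delta_n$ consist of the derivatives of $y$ at $t_0$ and the derivatives of $G$ with respect to the timestamp at $s(t_1)$, all of orders at most $n$.

Computed from the competitor, $\Delta_n$ is rational over $F$ in the $(n+2)$-jet of $\bar X$ and the $n$-jet of $\bar u$ at $t_0$. Its transcendence degree over $F$ is thus at most $11n+O(1)$.

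Now adjoin to $\Delta_n$ the state $\xi(t_0)$ and the $n$-jets of $u$ at both times. This adds at most $9+2k(n+1)$ to the transcendence degree. Equations (1)–(4) then determine the $n$-jets of $X$ at both times rationally. By full excitation, $\Delta_n$ has transcendence degree at least $12n-O(1)$, a contradiction. ∎

### B.2 Removing the Similarity

We now have $\bar G=S\cdot G$ on $\mathcal I_0$, where $S$ has scale $\lambda$ and rotation $R_S$. Apply $S^{-1}$ to the competitor's trajectory, divide $\bar p$ by $\lambda$, and multiply $\bar T,\bar B$ by $\lambda$. The resulting competitor satisfies
$$\bar y=y,\qquad \bar G=G,$$
and obeys (1) with gravity $\bar g=R_S^\top g/\lambda$. It suffices to prove
$$\bar X=X,\qquad \bar\theta=\theta,\qquad \bar g=g, \tag{6}$$
because the last equality forces $\lambda=1$ and $R_Sg=g$.

### B.3 Passing to Taylor Series

Fix $t_0\in\mathcal I_0$. Replace each signal by its formal Taylor series in $\mathbb F=\mathbb R((\tau))$, with derivation $D=d/d\tau$. All model equations remain valid. Proving (6) for these series at every $t_0$ proves it for the signals.

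Let $\mathbb K$ be the algebraic closure within $\mathbb F$ of the field generated by $\mathbb R$, $e$ and the derivatives of $e$. It is closed under $D$. It is also formally real, since $\mathbb F$ can be ordered.

**Lemma 8.** *The series $(X,u)$ are differentially independent over $\mathbb K$.*

*Proof.* Let $\sigma$ be coordinates for $(X,u)$, using a Cayley chart centered at a rational rotation. If the claim fails, then $\Pi(\sigma)=0$ for a nonzero differential polynomial whose coefficients are real polynomials in the derivatives of $e$. Choose any second time $t_1$, and let $F$ be generated over $\mathbb Q_e$ by the real numbers occurring in $\Pi$.

The number of Taylor coefficients of $\sigma$ of order at most $n$, minus their transcendence degree over $F$, is nondecreasing in $n$. By full excitation it is bounded, hence eventually constant. So for some $n_0$, the coefficients of order at least $n_0$ are algebraically independent over the field generated by $F$ and the earlier coefficients.

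Each Taylor coefficient of $\Pi(\sigma)$ is a polynomial in these independent numbers over that field, so it vanishes identically. Thus
$$\Pi(\sigma_0+\tau^{n_0}h)=0$$
for every vector $h$ of real polynomials, where $\sigma_0$ is the truncation of $\sigma$ below order $n_0$.

The left side is a nonzero differential polynomial in $h$, of some order $N$. Put $h=\sum_{j\le N}c_j\tau^j$. The map from $c$ to $(h,\dots,D^Nh)$ is linear and invertible over $\mathbb R(\tau)$. We obtain a nonzero polynomial in $c$ that vanishes for all real $c$, which is impossible. ∎

By (1), it follows that $(z,u)$ is differentially independent and that
$$\operatorname{trdeg}\big(\xi,\ D^jz,\ D^ju:\ j\le n\big)=9+(6+k)(n+1). \tag{7}$$

## Appendix C: Proof of Theorem 2

### C.1 Preparing the Base Field

Conditions (R1)–(R3) say that three matrices have full column rank. For (R2) and (R3), the matrix is the relevant Jacobian augmented by the forbidden variation. By regularity, a maximal minor of each is a nonzero rational function of $u$ over $\mathbb K$. By Lemma 8, the conditions therefore hold for variations $\delta u\in\mathbb F^k$ at the series $(u,e)$.

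If $d\notin\mathbb K$, adjoin $d$ and its derivatives to $\mathbb K$ and take the algebraic closure within $\mathbb F$ again. One cause becomes algebraic over the others. Drop it from $u$ and lower $k$ by one. The remaining signals stay differentially independent, because adjoining one element lowers differential transcendence degree by at most one. The transcendence degree of $\bar\theta$ also drops, since $\bar\theta$ contains $\bar d=d$.

In either case, (7) holds and
$$d=\bar d\in\mathbb K,\qquad \theta\in\operatorname{acl}(u),\qquad \operatorname{trdeg}\bar\theta\le k.$$
A $\mathbb K$-derivation of the original causes is a variation with $\delta d=0$. By (R1) and (F1),
$$\operatorname{acl}(E)=\operatorname{acl}(u). \tag{8}$$

### C.2 Symmetries of the Mount

Let $\mathfrak h$ be the set of twists $\zeta\in\mathbb K^6$ for which $\partial E=\zeta E$ defines a $\mathbb K$-derivation of $\mathbb K(E)$. Let $\mathfrak s$ be the set of $\varphi\in\mathbb K^3$ for which
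$$\partial E=(\varphi,0)E,\qquad \partial(BQ)=0$$
defines a $\mathbb K$-derivation of $\mathbb K(E,BQ)$. These are tangency conditions on the loci of $E$ and $(E,BQ)$. By (F3), both sets are Lie algebras of algebraic groups.

**Lemma 9.** *There are nonzero $m,a\in\mathbb K^3$ such that $m\cdot\alpha=0$ for all $(\varphi,\alpha)\in\mathfrak h$, and $\mathfrak s\subset\mathbb Ka$.*

*Proof.* By (8), these derivations extend to the causes. So (R2) shows that the subspace $\mathfrak t$ of translations in $\mathfrak h$ is not all of $\mathbb K^3$, and (R3) shows that $\mathfrak s\ne\mathbb K^3$.

Over a formally real field, two independent vectors and their cross product form a basis. A subalgebra of $\mathfrak{so}(3)$ thus has dimension $0$, $1$ or $3$. This gives $a$.

It remains to show that the parts $\alpha$ of elements of $\mathfrak h$ do not fill $\mathbb K^3$. Let $\mathfrak r$ be the image of $\mathfrak h$ in $\mathfrak{so}(3)$. The space $\mathfrak t$ is invariant under $\mathfrak r$.

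- If $\mathfrak r=0$, the parts $\alpha$ form $\mathfrak t$.
- If $\dim\mathfrak r=3$, then $\mathfrak t=0$, and $\varphi\mapsto\alpha$ is a derivation of $\mathfrak{so}(3)$. Hence $\alpha=c\times\varphi$ for some $c$, and this map is not onto.
- If $\mathfrak r=\mathbb K\varphi_0$, write $\mathfrak h=\mathbb K(\varphi_0,\alpha_0)+\mathfrak t$. Suppose the parts $\alpha$ fill $\mathbb K^3$. Then $\mathfrak t$ is an invariant plane, so $\mathfrak t=\varphi_0^\perp$ and $\varphi_0\cdot\alpha_0\ne0$. The nilpotent part of $(\varphi_0,\alpha_0)$ is a nonzero translation along $\varphi_0$. By (F3) it lies in $\mathfrak t$, a contradiction. ∎

### C.3 Competitors Whose Causes Move Their Mount

**Lemma 10.** *Let $(\bar\xi,\bar\theta)$ lie in a differential field extension of $\mathbb F$. Suppose it satisfies (1) with a constant gravity $\bar g$, and (2) with $\bar W$ invertible and $\bar A$ upper triangular. Suppose also that*
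$$\bar y=y,\qquad \bar G=G,\qquad \bar d=d,\qquad \operatorname{trdeg}\bar\theta\le k,\qquad \bar\theta\in\operatorname{acl}(\bar E).$$
*Then $\bar x=x$, $\bar g=g$ and $\bar R=RC$, where $C=A^{-1}\bar A$ is diagonal with entries $\pm1$. If $C=I_3$, then $\bar\theta=\theta$.*

*Proof.* Define the relative state $\rho=(C,q,\nu,\gamma)$ by
$$C=R^\top\bar R,\quad q=R^\top(\bar x-x),\quad \nu=R^\top(\bar v-v),\quad \gamma=R^\top(g-\bar g).$$
Put $P=(C,q)$, so that $E=P\bar E$. By (1),
$$\begin{aligned}
DC&=-[\omega]C+C[\bar\omega], & Dq&=-\omega\times q+\nu,\\
D\nu&=-\omega\times\nu+C\bar f-f+\gamma,\qquad & D\gamma&=-\omega\times\gamma.
\end{aligned} \tag{9}$$
Let $Z=\mathbb K(\rho)$ and $L=\operatorname{acl}(\rho,u)$. Then $\bar\theta\in L$, and
$$\bar z=\bar W^{-1}(Wz+b-\bar b)$$
is affine in $z$ with coefficients in $L$. So is $D\rho$.

*Step 1: the components of $(z,u)$ are algebraically independent over $Z$.* Suppose one component is algebraic over $\rho$ and the others. The algebraic closure of $\rho$ and all derivatives of the other components is then closed under $D$. It thus contains every derivative of the chosen component. But it has finite transcendence degree over the differential field generated by the others. This contradicts differential independence.

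*Step 2: $P$ varies only along $\mathfrak h$.* For a $\mathbb K$-derivation $\partial$ of $Z$, define its twist $\zeta=(\varphi,\alpha)\in Z^6$ by
$$\partial C=[\varphi]C,\qquad \partial q=\varphi\times q+\alpha.$$

By Step 1 and (8), $\bar E=P^{-1}E$ has transcendence degree $k$ over $Z$. Choose $k$ of its entries that form a transcendence basis of $L$ over $Z$, and extend $\partial$ to $L$ by making it vanish on them. Since $\operatorname{trdeg}\bar\theta\le k$, all of $\bar\theta$ is algebraic over $\mathbb K$ and these entries. Therefore
$$\partial\bar\theta=0,\qquad \partial E=\zeta E. \tag{10}$$

In particular, $\zeta$ solves the tangency equations that define $\mathfrak h$. These equations are linear with coefficients in $\mathbb K(E)$. By Step 1 and (F2), $\mathbb K(\theta)$ and $Z$ are linearly disjoint over $\mathbb K$. Expanding $\zeta$ in a $\mathbb K$-basis of $Z$ gives $\zeta\in\mathfrak h\otimes Z$.

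*Step 3: the positions agree.* For $w\in\mathbb R^3$, let $F_w\rho$ be the coefficient of $\omega$ in (9), applied to $w$. Differentiate any polynomial relation over $\mathbb K$ satisfied by $\rho$, and compare coefficients of $z$, which is independent over $L$. This shows that $F_w$ defines a $\mathbb K$-derivation from $Z$ to $L$. With the upper triangular matrix $U=\bar A^{-1}A$, we have
$$F_wC=[CUw-w]C,\qquad F_wq=-w\times q,\qquad F_w\gamma=-w\times\gamma. \tag{11}$$
The twist of $F_w$ is thus $(CUw-w,\ q\times CUw)$.

Every derivation from $Z$ to $L$ is an $L$-linear combination of derivations of $Z$. So this twist lies in $\mathfrak h\otimes L$. Lemma 9 gives $m\cdot(q\times CUw)=0$ for all $w$, and hence $m\times q=0$. Applying $F_w$ gives $m\times(w\times q)=0$ for all $w$. If $q\ne0$, the vectors $w\times q$ span a plane, whereas the kernel of $[m]$ is a line. Therefore $q=0$.

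Now (9) gives $\nu=0$ and $C\bar f=f-\gamma$. Comparing the linear and constant terms in $f$, and using $Q=C\bar Q$, yields
$$\bar B=BC,\qquad \bar B\bar Q=BQ,\qquad \gamma=B^{-1}(\bar b_a-b_a). \tag{12}$$

*Step 4: the attitudes agree up to signs.* Take any $\partial$ as in Step 2. Its twist has $\alpha=0$, and (10) and (12) give $\partial(BQ)=0$. Linear disjointness now gives $\varphi\in\mathfrak s\otimes Z$. By Lemma 9, $\partial C=c[a]C$ for a scalar $c$.

Taking linear combinations, the rotation part of the twist of $F_w$ is also parallel to $a$. Hence
$$[a]CU=[a].$$
Apply $\partial$ to this identity. Since $\partial\bar A=0$, we have $\partial U=UY$, where $Y=A^{-1}\partial A$ is upper triangular. We obtain $[a](c[a]+Y)=0$, so $c[a]+Y=a\ell^\top$ for some vector $\ell$. The three entries below the diagonal read
$$ca_3=a_2\ell_1,\qquad -ca_2=a_3\ell_1,\qquad ca_1=a_3\ell_2.$$
The first two give $c(a_2^2+a_3^2)=0$. If $c\ne0$, then $a_2=a_3=0$ because $\mathbb K$ is formally real, and the third equation gives $a=0$. So $c=0$.

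Every derivation of $Z$ thus annihilates $C$, and (11) gives $CU=I_3$. The matrix $C=A^{-1}\bar A$ is orthogonal and upper triangular, so it is diagonal with entries $\pm1$.

*Step 5: gravity and calibration agree.* Since $P$ is constant, $\bar\theta\in\operatorname{acl}(u)$. By (12), $\gamma$ has entries in $Z\cap\operatorname{acl}(u)$. By Step 1 these are algebraic over $\mathbb K$. Hence $F_w\gamma=0$ for all $w$, so $\gamma=0$ and $\bar g=g$.

If $C=I_3$, then $\bar E=E$ and $\bar z=z$. In the identity $(\bar W-W)z+\bar b-b=0$, the vector $z$ is algebraically independent over the coefficients. Thus $\bar\theta=\theta$. ∎

### C.4 Every Competitor Is of This Kind

Let $\mathbb D$ be the algebraic closure within $\mathbb F$ of the field generated by $\mathbb K$ and all derivatives of $y$ and $G$. We first show that $\xi\in\mathbb D$.

By (F2), $\mathbb F\otimes_{\mathbb D}\mathbb F$ is a domain. Its fraction field carries the derivation $D\otimes1+1\otimes D$ and contains two copies of the true run with the same $y$ and $G$. By (8), Lemma 10 applies with the second copy as competitor. So the second copy of $\xi$ lies in the first copy of $\mathbb F$. The two copies of $\mathbb F$ intersect in $\mathbb D$, which proves the claim.

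Put
$$\mathbb D_n=\operatorname{acl}\big(D^jy,\ D^jG:\ j\le n\big),$$
and choose $n\ge1$ with $\xi\in\mathbb D_n$. By (8), $u$ is algebraic over $(\xi,G)$, so $D^ju$ is algebraic over their derivatives of orders at most $j$. Together with (1) and (2), induction on $j$ gives $D^ju,D^jz\in\mathbb D_n$ for $j\le n$. By (7),
$$\operatorname{trdeg}\mathbb D_n\ \ge\ 9+(6+k)(n+1). \tag{13}$$

Now compute the same data from the actual competitor. By (1)–(3), the derivatives of $G$ up to order $n$ are rational in $\bar\xi$, the derivatives of $y$ and $\bar\theta$ up to order $n-1$, and $D^n\bar E$.

The derivatives of $\bar\theta$ up to order $n-1$ have transcendence degree at most $kn$. Adjoining $D^n\bar E$ adds at most $\operatorname{trdeg}\bar E$, as one sees by differentiating the algebraic relations among the entries of $\bar E$. Therefore
$$\operatorname{trdeg}\mathbb D_n\ \le\ 9+6(n+1)+kn+\operatorname{trdeg}\bar E. \tag{14}$$

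Equations (13) and (14) give $\operatorname{trdeg}\bar E\ge k$, so $\bar\theta\in\operatorname{acl}(\bar E)$. Lemma 10 applies. The diagonals of $A$ and $\bar A$ are positive at $t_0$, so $C=I_3$. This proves (6). ∎

## Appendix D: Proof of Theorem 3

### D.1 The Conditions Are Generic

Condition (A1) says that the common zeros of the minors have codimension at least two in $\mathbb P^6$. It is Zariski-open by semicontinuity of fiber dimension.

Containment of a line through $z$ in $\mathcal Z(y)$ is a closed condition on the coefficients, on $(u,z)$, and on the direction in $\mathbb P^5$. Projection along $\mathbb P^5$ is closed. Hence the absence of such a line is an open condition on the coefficients and $(u,z)$, and (A2) is open.

It remains to give one example. Choose a real $6\times k$ matrix $\Lambda$ whose columns each sum to zero and whose $k\times k$ minors are all nonzero. This is possible for $k\le5$, since the zero-sum hyperplane projects onto any five coordinates. Take $b=0$ and $W=I_6+\operatorname{diag}(\Lambda u)$.

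Then $V(\hat z)=\operatorname{diag}(z)\Lambda$. Its minors are nonzero multiples of all products of $k$ distinct coordinates of $z$, so (A1) holds.

Take $u^*=0$ and $z^*=y^*=(1,\dots,1)$. If the line $z^*+\epsilon w$ lies in $\mathcal Z(y^*)$, then for small $\epsilon\ne0$ the vector with entries $w_i/(1+\epsilon w_i)$ lies in the range of $\Lambda$. Thus
$$\sum_i\frac{w_i}{1+\epsilon w_i}=0.$$
Expanding in $\epsilon$ shows that all power sums of $w$ vanish, so $w=0$. This proves (A2).

### D.2 Identifiability

Use the reductions of Appendix B. The series $(u,z)$ are algebraically independent over $\mathbb R$, so they satisfy the open condition in (A2). Working over an algebraic closure of $\mathbb F$, we have:
$$\mathcal Z(y)\text{ contains no line through }z. \tag{15}$$

Since $E$ is constant and $V(\hat z)$ has rank $k$, both $X$ and $u$ are rational in the derivatives of the data. The data therefore have differential transcendence degree $6+k$ over $\mathbb K$. They are also generated by $(\bar X,\bar u)$. Hence the competitor has exactly $k$ causes, and $(\bar X,\bar u)$ is differentially independent.

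Write $X=\bar X\,(H,h)$, where $(H,h)=\bar EE^{-1}$ has entries in $\mathbb K(\bar u)$. Define $\varpi$ by $DH=[\varpi]H$. Then
$$\begin{aligned}
\omega&=H^\top(\bar\omega+\varpi),\\
f&=H^\top\big(\bar f+\bar R^\top(g-\bar g)+D\bar\omega\times h+\bar\omega\times(\bar\omega\times h)+2\bar\omega\times Dh+D^2h\big).
\end{aligned} \tag{16}$$

The reading $y=\bar W\bar z+\bar b$ involves only $\bar z$ and $\bar u$. By independence, the relation $z\in\mathcal Z(y)$ is an identity in the competitor's variables. We may therefore vary $D\bar\omega$, $\bar R$ or $D\bar u$ in (16), with $y$ fixed, without leaving $\mathcal Z(y)$. We use this three times with (15).

1. If $h\ne0$, varying $D\bar\omega$ moves $z$ along a line. So $h=0$.
2. If $\bar g\ne g$, varying $\bar R$ moves $f$ over a complex sphere of nonzero radius, with $\omega$ fixed. Such a sphere contains a line through each of its points. So $\bar g=g$.
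3. If $H$ depends on $\bar u$, then $\varpi$ is a nonconstant affine function of $D\bar u$. Varying $D\bar u$ again gives a line. So $H$ and $\varpi$ have entries in $\mathbb K$.

Thus $\bar z=(H\omega-\varpi,\ Hf)$. We can write $y=M^*\hat z$, where $M^*$ has entries in $\mathbb K(\bar u)$, and $z$ is algebraically independent over that field. Comparison with (5) gives
$$(M^*-M_0)\hat z=V(\hat z)\,u.$$

By Cramer's rule, each $u_i$ is a ratio of two forms of degree $k$ in $\hat z$ over $\mathbb K(\bar u)$. Any nonzero $k\times k$ minor of $V$ can serve as the denominator. The reduced denominator therefore divides every minor, and it is constant by (A1). A form of degree zero is constant, so $u_i\in\mathbb K(\bar u)$.

Comparing coefficients of $\hat z$ now gives $M^*=\begin{bmatrix}W&b\end{bmatrix}$. Its upper left block reads $\bar AH=A$. Hence $H$ is orthogonal and upper triangular with positive diagonal at $t_0$, so $H=I_3$ and $\varpi=0$. This proves (6). ∎
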